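\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathbb I}

\title{Optimal Stopping of a Bessel Bridge with an Arbitrary Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hobson and Liu solved the optimal stopping problem with payoff $x^n$ for an $\alpha$-dimensional Bessel bridge
ending at zero. We let the bridge end at any level $r\geq0$. When $\alpha+n\geq2$ the optimal rule is of threshold
form, and its boundary is the unique admissible solution of an integral equation. The constant $2$ cannot be
lowered: for every $n\in(0,2)$ and $r>0$, the threshold form fails at some horizon if $\alpha$ is small enough.
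When $r=0$ or $\alpha\geq3$ we solve the problem for a wider class of increasing payoffs, which includes those with
non-decreasing relative risk aversion.
\end{abstract}

\section{Introduction}
Let $X=\{X_s\}_{0\leq s\leq T}$ be a Bessel bridge of dimension $\alpha>0$ which starts at $x\geq0$ and ends at
$r\geq0$. For an increasing payoff $\phi$, this paper is concerned with the value function
\begin{equation}\label{eq:V}
V(T,x)=\sup_{0\leq\tau\leq T}\E_{T,x}[\phi(X_\tau)]
\end{equation}
and with the stopping time which attains it. The basic example is $\alpha=3$. Then $X$ is a Brownian bridge
conditioned to stay positive, and it is a Brownian excursion if $x=r=0$.

The subject begins with Shepp~\cite{Shepp}. He showed that, for the linear payoff, a Brownian bridge with time $T$
remaining should be stopped exactly when it is at least $\beta\sqrt T$ above its endpoint, where
$\beta=0.8399\ldots$. Ekstr\"om and Wanntorp~\cite{EW} found explicit solutions for further payoffs, and Baurdoux et
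al.~\cite{BCSY} did so for two stopping times. Integral equations for the boundary were obtained by De Angelis and
Milazzo~\cite{DM} for the exponential of a Brownian bridge, and by Azze et al.~\cite{ADG} for an
Ornstein--Uhlenbeck bridge. Ekstr\"om and Vaicenavicius~\cite{EV} considered a Brownian bridge whose endpoint is
unknown. General sufficient conditions for a one-sided stopping region and for a monotone boundary were given by
Jacka and Lynn~\cite{JL} and Milazzo~\cite{Mil}.

The closest work is that of Hobson and Liu~\cite{HL}, who treat $r=0$ and $\phi(x)=x^n$ for all $\alpha,n>0$. They
prove that immediate stopping is optimal exactly when
\begin{equation}\label{eq:HL}
x\geq\sqrt{Z_{\alpha,n}T},
\end{equation}
where $Z_{\alpha,n}$ is the positive root of $2z\psi'(z)=n\psi(z)$ and
$\psi(z)={}_1F_1(\frac n2;\frac\alpha2;\frac z2)$. Their solution uses self-similarity to reduce the problem to an
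ODE. This reduction is not available for a general payoff or for $r>0$, and the endpoint of a Bessel bridge cannot
be removed by a translation. We are not aware of an earlier solution with $r>0$.

We extend their theorem in both the endpoint and the payoff.
\begin{itemize}
\item For $\phi(x)=x^n$ with $\alpha+n\geq2$, and every $r>0$, it is optimal to stop above a continuous boundary
$b(T)$, which is the unique admissible solution of an integral equation (Theorem~\ref{thm:power}). The ratio
$(b(T)-r)/\sqrt T$ tends to Shepp's constant as $T\to0$ and to $\sqrt{Z_{\alpha,n}}$ as $T\to\infty$.
\item For $n<2$, $r>0$ and sufficiently small $\alpha$, there is a horizon at which the levels where one should stop
do not form an interval (Theorem~\ref{thm:fail}). Hence the threshold form in \eqref{eq:HL} persists for all
dimensions and endpoints if and only if $n\geq2$.
\item If $r=0$ or $\alpha\geq3$, the threshold form and the integral equation hold for every payoff which satisfies
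condition \eqref{eq:P} below (Theorem~\ref{thm:general}). These are exactly the cases in which, for every payoff, the
stopping region expands as time passes (Proposition~\ref{prop:mono}).
\end{itemize}
For $r>0$ we do not obtain $b$ in closed form. For $r>0$ and $\alpha+n<2$ we bound the stopping region explicitly
(Proposition~\ref{prop:bounds}), but we do not determine all the pairs $(\alpha,n)$ for which it has threshold form.

Our method is to find the shape of the stopping region first, using couplings in Section~\ref{sec:general} and a
maximum principle in Section~\ref{sec:power}. We then show that the value function agrees with a candidate built
from the boundary. This last step adapts a local time argument of Jacka~\cite{Jacka} and the uniqueness argument of
Peskir~\cite{Peskir}.

\section{Optimal stopping of a Bessel bridge with an increasing payoff}\label{sec:general}
Let $W$ be a standard Brownian motion. For $\alpha>0$ and $z\geq0$ put
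\[
\Lambda(z)=\sum_{k\geq0}\frac{\Gamma(\frac\alpha2)(z/2)^{2k}}{k!\,\Gamma(k+\frac\alpha2)},\qquad
g(z)=\frac{z\Lambda'(z)}{\Lambda(z)}=\frac{zI_{\alpha/2}(z)}{I_{\alpha/2-1}(z)},\qquad
\theta(z)=g(z)-z+\frac{\alpha-1}2 .
\]
Set $\alpha^*=\alpha$ if $\alpha\geq1$, and $\alpha^*=4-\alpha$ if $\alpha<1$. The following properties of Bessel
function ratios are checked in the appendix.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(i)] $g(0)=0$, the derivative of $g$ with respect to $z^2$ lies in $(0,1/\alpha]$, and $(g(z)/z^2)'<0$ for $z>0$.
\item[(ii)] $\theta$ is bounded and $\theta\leq(\alpha^*-1)/2$. In particular $g(z)\leq z$ if $\alpha\geq1$.
\item[(iii)] If $\alpha\geq3$ then $\theta>0$ and $\theta'<0$. If $\alpha<3$ then $\theta'(z)>0$ for some $z>0$.
\end{enumerate}
\end{lemma}

\begin{definition}
The $\alpha$-dimensional Bessel bridge of length $T$ from $x$ to $r$ is $X=\sqrt Q$, where $Q_0=x^2$, $Q_T=r^2$ and
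\begin{equation}\label{eq:Q}
dQ_s=\left(\alpha+2g\left(\frac{r\sqrt{Q_s}}{T-s}\right)-\frac{2Q_s}{T-s}\right)ds+2\sqrt{Q_s}\,dW_s,\qquad 0<s<T.
\end{equation}
\end{definition}

This is the usual bridge of \cite[Chapter XI]{RY}, and it is continuous on $[0,T]$. Indeed, with respect to
$\pi(dy)=2^{1-\alpha/2}\Gamma(\alpha/2)^{-1}y^{\alpha-1}dy$ the Bessel process has transition density
\[
p_s(x,y)=s^{-\alpha/2}e^{-(x^2+y^2)/2s}\Lambda(xy/s),
\]
and \eqref{eq:Q} describes its Doob transform by $p_{T-s}(\cdot,r)$. For $s$ bounded away from $T$, the drift in
\eqref{eq:Q} is Lipschitz in $Q$. Hence there is a unique strong solution and the comparison theorem applies
\cite[Chapter IX, Section 3]{RY}. Whenever we compare bridges they are driven by the same $W$. While $X>0$ we have
$dX_s=\mu(T-s,X_s)ds+dW_s$, where
\begin{equation}\label{eq:mu}
\mu(T,x)=\frac1x\left(\frac{\alpha-1}2+g\left(\frac{rx}T\right)-\frac{x^2}T\right)=\frac{r-x}T+\frac{\theta(rx/T)}x .
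\end{equation}
Throughout, the first argument of $V$, $\mu$ and similar functions is the time remaining, which is $1-t$ in \cite{HL}.

\begin{definition}
A \emph{payoff} is a continuous function $\phi$ on $[0,\infty)$ which is $C^2$ with $\phi'>0$ on $(0,\infty)$, and
which satisfies $\phi(x)\leq Ke^{Kx}$ for some $K>0$.
\end{definition}

One can always wait until the end and receive $\phi(r)$. Therefore
\begin{equation}\label{eq:vee}
V(T,x)=\sup_{\tau}\E_{T,x}[\phi(X_\tau\vee r)],
\end{equation}
and $V(T,x)>\phi(r)$ for $T>0$. We set $V(0,x)=\phi(x\vee r)$. Let $\xi$ be the maximum on $[0,1]$ of the modulus of
a standard Brownian motion in dimension $\lceil\alpha^*\rceil$. The next lemma is also proved in the appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $X\leq r+Y$, where $Y$ is the $\alpha^*$-dimensional Bessel bridge of length $T$ from $(x-r)^+$ to $0$.
Moreover, $\max_sX_s$ is stochastically smaller than $(x\vee r)+\sqrt T\xi$, so that
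\begin{equation}\label{eq:crude}
\phi(x\vee r)\leq V(T,x)\leq\E[\phi((x\vee r)+\sqrt T\xi)].
\end{equation}
\item[(ii)] $V$ is jointly continuous in $(T,x,r)\in[0,\infty)^3$, and non-decreasing in $x$ and in $r$.
\end{enumerate}
\end{lemma}

The stopping region $\D=\{(T,x):T>0,\ V(T,x)=\phi(x)\}$ is thus closed in $\{T>0\}$ and contained in $\{x>r\}$. We
use the following standard facts \cite[Sections 2 and 7]{PS}. The time
$\tau^*=\inf\{s:(T-s,X_s)\in\D\}\wedge T$ is optimal, whether stopping times refer to the filtration of $X$ or of
$W$. The process $V(T-s,X_s)$ is a supermartingale, and it is a martingale up to $\tau^*$. At points outside $\D$
with $T,x>0$, the function $V$ is smooth and
\begin{equation}\label{eq:pde}
V_T=\tfrac12V_{xx}+\mu V_x .
\end{equation}
We say that $\D$ has \emph{threshold form} if $\D=\{x\geq b(T)\}$ for some $b:(0,\infty)\to(r,\infty)$.

Let $\eta(x)=\alpha-1+x\phi''(x)/\phi'(x)$. The drift of $\phi(X)$ is
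\begin{equation}\label{eq:H}
H(T,x)=\tfrac12\phi''(x)+\mu(T,x)\phi'(x)=x\phi'(x)\left[\frac{\eta(x)}{2x^2}+\frac{g(rx/T)}{x^2}-\frac1T\right].
\end{equation}
We write $H_s$ for $H(T-s,X_s)$. It\^o's formula shows that $H\leq0$ on $\D$. If $\sigma\leq T$ is a stopping time,
and $X_s>0$ and $H_s\leq0$ for $s<\sigma$, then
\begin{equation}\label{eq:dynkin}
\E_{T,x}[\phi(X_\sigma)]=\phi(x)+\E_{T,x}\int_0^\sigma H_s\,ds .
\end{equation}
This follows by localisation, with dominated convergence on the left and monotone convergence on the right.

We need two tests for membership of $\D$. The first is a probabilistic form of the non-degeneracy estimate for
obstacle problems (compare Caffarelli~\cite{Caf}). The second uses the concave majorant idea found in Dayanik and
Karatzas~\cite{DK}.

\begin{lemma}\label{lem:test}
Each of the following conditions implies that $(T,x)\in\D$.
\begin{enumerate}
\item[(i)] For some $\varepsilon,c,M>0$ the rectangle $R=[T-\varepsilon^2,T]\times[x-\varepsilon,x+\varepsilon]$ lies
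in $(0,\infty)^2$, and on $R$ we have $H\leq-c$, $|\mu|\leq M/\varepsilon$ and $V-\phi\leq c\varepsilon^2/(2+2M)$.
\item[(ii)] There are $a\in(r,x)$ and $k\in C^2[a,\infty)$ with $k'>0$ such that
$\phi''/\phi'\leq k''/k'\leq-2\mu(S,\cdot)$ on $[a,\infty)$ for all $S\in(0,T]$, and
\begin{equation}\label{eq:tangent}
\phi(x)-\phi'(x)\frac{k(x)-k(a)}{k'(x)}\geq\E[\phi(a+\sqrt T\xi)].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sigma$ be the minimum of $\tau^*$ and the exit time from $R$, and put $G_s=c((X_s-x)^2+s)/(2+2M)$. Before
$\sigma$ the drift of $G$ is at most $c$, so $\E[G_\sigma]\leq c\E[\sigma]$. Also
$(V-\phi)(T-\sigma,X_\sigma)\leq G_\sigma$. Hence
\[
(V-\phi)(T,x)=\E\left[(V-\phi)(T-\sigma,X_\sigma)+\int_0^\sigma H_s\,ds\right]\leq\E[G_\sigma]-c\E[\sigma]\leq0 .
\]

(ii) Put $h(y)=\phi(x)+\phi'(x)(k(y)-k(x))/k'(x)$. Since $\phi\circ k^{-1}$ is concave, $h\geq\phi$ on $[a,\infty)$.
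By \eqref{eq:crude} and \eqref{eq:tangent}, $h(a)\geq V(S,a)$ for $S\leq T$. Let $\sigma$ be the minimum of $\tau^*$
and the hitting time of $a$. Then $h(X_{s\wedge\sigma})$ is a local supermartingale which is bounded below, and so
$V(T,x)=\E[V(T-\sigma,X_\sigma)]\leq\E[h(X_\sigma)]\leq h(x)=\phi(x)$.
\end{proof}

We first ask whether a level at which it is optimal to stop remains one at later times. Comparing drifts at
different times, as in Milazzo~\cite{Mil}, is not enough by itself, because $\mu$ need not be monotone in $T$ below
$r$. We combine it with a rescaling about the level $r$.

\begin{prop}\label{prop:mono}
For $\alpha>0$ and $r\geq0$ the following are equivalent.
\begin{enumerate}
\item[(a)] Either $r=0$ or $\alpha\geq3$.
\item[(b)] For every payoff, $(T,x)\in\D$ implies $(S,x)\in\D$ for all $S\in(0,T)$.
\end{enumerate}
\end{prop}

\begin{proof}
We show here that (a) implies (b), and prove the converse in the appendix. It suffices to show that $V(T,x)$ is
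non-decreasing in $T$ for $x\geq r$. If $r=0$ this follows from the comparison theorem, since the drift in
\eqref{eq:Q} increases with $T$.

Let $\alpha\geq3$, so that the bridge is positive on $(0,T)$. For $\rho\geq0$ let $\rho+Y^\rho$ be a bridge of length
one ending at $\rho$. The drift of $Y^\rho$ at time $s$ and position $y>-\rho$ is
\[
-\frac y{1-s}+\frac1{\rho+y}\,\theta\left(\frac{\rho(\rho+y)}{1-s}\right).
\]
By Lemma~\ref{lem:g}(iii) this decreases in both $y$ and $\rho$. So for $\rho'<\rho$ the difference
$Y^\rho-Y^{\rho'}$ decreases whenever it is positive, and
\begin{equation}\label{eq:coupling}
Y^\rho\leq Y^{\rho'}\qquad\text{if $0\leq\rho'<\rho$ and $Y^\rho_0=Y^{\rho'}_0>-\rho'$.}
\end{equation}
Let $r>0$. By scaling and \eqref{eq:vee},
$V(T,r)=\sup_{\tau\leq1}\E[\phi(r+\sqrt T(Y^{r/\sqrt T}_\tau)^+)]$, where $Y^{r/\sqrt T}_0=0$. By
\eqref{eq:coupling} this is non-decreasing in $T$.

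Now let $x>r$, and let $X$ and $X'$ be the bridges from $x$ to $r$ of lengths $T<T'$. Let $\sigma$ be the minimum of
the optimal time for $X$ and the time at which $X$ hits $r$. By \eqref{eq:mu}, $\mu$ decreases in $x$, and it
increases in $T$ on $\{x\geq r\}$. Hence $X\leq X'$ on $[0,\sigma]$. At time $\sigma$ the value $V(T-\sigma,X_\sigma)$
equals either $\phi(X_\sigma)$ or $V(T-\sigma,r)$, and both are at most $V(T'-\sigma,X'_\sigma)$. Taking expectations
gives $V(T,x)\leq V(T',x)$.
\end{proof}

To obtain a single boundary we impose the following condition on the payoff:
\begin{equation}\label{eq:P}
\text{if $r<x<y$ and $\eta(y)>0$, then }\ \frac{\eta(x)}{x^2}>\frac{\eta(y)}{y^2}.\tag{P}
\end{equation}
It holds whenever the relative risk aversion $-x\phi''/\phi'$ is non-decreasing. Examples are $x^n$, $\log(1+x)$ and
$1-e^{-\lambda x}$, where $n,\lambda>0$. It also holds for $e^{\lambda x}$ if $\alpha\geq1$. We will use it in
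verifying the single crossing property
\begin{equation}\label{eq:SC}
\text{if $r<x<y$ and $H(T,x)\leq0$, then $H(T,y)<0$.}
\end{equation}
The proofs of the next two lemmas are in the appendix. Both hold for every $\alpha>0$.

\begin{lemma}\label{lem:finite}
Assume \eqref{eq:P}. For every $T>0$ there is an $x$ with $(T,x)\in\D$. For every $x>r$ we have $(T,x)\in\D$ for all
sufficiently small $T$.
\end{lemma}

\begin{lemma}\label{lem:shepp}
If $r>0$ and $\D=\{x\geq b(T)\}$, then $(b(T)-r)/\sqrt T\to\beta$ as $T\to0$.
\end{lemma}

We can now define the candidate value function. Call $c:(0,\infty)\to(r,\infty)$ \emph{admissible} if it is
continuous and $H(T,c(T))\leq0$ for all $T$. Given \eqref{eq:SC} and an admissible $c$, set
\begin{align}
V_c(T,x)&=\phi(r)-\E_{T,x}\int_0^TH_s\,\I\{X_s\geq c(T-s)\}\,ds\notag\\
&=\phi(r)-\int_0^T\int_{c(S)}^\infty H(S,y)\,\frac{p_{T-S}(x,y)\,p_S(y,r)}{p_T(x,r)}\,\pi(dy)\,dS.\label{eq:cand}
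\end{align}
The integrand is non-positive, so $V_c$ is well defined with values in $[\phi(r),\infty]$. Value matching gives the
integral equation
\begin{equation}\label{eq:IE}
V_c(T,c(T))=\phi(c(T)),\qquad T>0.
\end{equation}

\begin{prop}\label{prop:verify}
Let $\alpha>0$ and $r\geq0$. Suppose that \eqref{eq:SC} holds and that $\D$ has threshold form with a continuous
boundary $b$. Then $V=V_b$, and $b$ is the only admissible solution of \eqref{eq:IE}.
\end{prop}

\begin{proof}
Write $V(T-s,X_s)=V(T,x)+N_s-A_s$ for the Doob--Meyer decomposition on $[0,T]$. By \eqref{eq:crude}, $N$ is a true
martingale. The process $A$ is continuous and increasing, and by the martingale property up to $\tau^*$ it is constant
while $X_s<b(T-s)$.

Fix $\delta>0$ and choose $a>0$ with $a<\min_{[\delta,T]}b$. Take a $C^2$ function $\tilde\phi\leq\phi$ which is
constant near $0$ and equal to $\phi$ on $[a,\infty)$. On $[0,T-\delta]$ the process
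$G_s=V(T-s,X_s)-\tilde\phi(X_s)$ is a non-negative continuous semimartingale, and $G_s=0$ exactly when
$X_s\geq b(T-s)$. By Tanaka's formula $\int\I\{G=0\}dG$ is half the local time of $G$ at zero. It is therefore
increasing, and its martingale part vanishes. This gives
\[
0\leq dA_s\leq-H_s\,\I\{X_s\geq b(T-s)\}\,ds .
\]
On the open set of times where $X_s>b(T-s)$ we have $G=0$, and so $dA_s=-H_s\,ds$. The set of times where
$X_s=b(T-s)$ is Lebesgue null, since $X_s$ has a density. As $\delta$ is arbitrary, we conclude that
$V(T,x)=\phi(r)+\E[A_T]=V_b(T,x)$. In particular $b$ solves \eqref{eq:IE}. It is admissible because $H\leq0$ on $\D$.

Now let $c$ be any admissible solution, and put $V_c(0,r)=\phi(r)$. For a stopping time $\sigma\leq T$ the strong
Markov property gives
\begin{equation}\label{eq:markov}
V_c(T,x)=\E_{T,x}\left[V_c(T-\sigma,X_\sigma)-\int_0^\sigma H_s\,\I\{X_s\geq c(T-s)\}\,ds\right].
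\end{equation}
Take $\sigma_c=\inf\{s:X_s=c(T-s)\}\wedge T$, so that $V_c(T-\sigma_c,X_{\sigma_c})=\phi(X_{\sigma_c})$. If
$x\leq c(T)$ we obtain $V_c(T,x)=\E[\phi(X_{\sigma_c})]\leq V(T,x)$. If $x>c(T)$ then \eqref{eq:dynkin} gives
$V_c(T,x)=\phi(x)$. Thus $V_c\leq V$ everywhere.

Suppose that $c(T)>b(T)$ for some $T$. Start from $x=c(T)$ and use \eqref{eq:markov} with $\sigma_b$. At that time
$V_c\leq V=\phi$, so by \eqref{eq:dynkin},
\[
\phi(x)=V_c(T,x)\leq\phi(x)+\E_{T,x}\int_0^{\sigma_b}H_s\,\I\{X_s<c(T-s)\}\,ds .
\]
By \eqref{eq:SC}, $H<0$ strictly above $b$. The law of $X$ is locally equivalent to that of Brownian motion, so with
positive probability $X$ enters the open region between the two curves before $\sigma_b$. The last term is therefore
negative, which is a contradiction. Hence $c\leq b$.

Finally, if $c(T)<x<b(T)$ for some $T$, then
\[
V_c(T,x)-V_b(T,x)=-\E_{T,x}\int_0^TH_s\,\I\{c(T-s)\leq X_s<b(T-s)\}\,ds>0 .
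\]
This contradicts $V_c\leq V=V_b$. Hence $c=b$.
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $r=0$ and $\alpha>0$, or that $r\geq0$ and $\alpha\geq3$. Let $\phi$ be a payoff which satisfies
\eqref{eq:P}. Then \eqref{eq:IE} has exactly one admissible solution $b$. The value function \eqref{eq:V} equals
$V_b$, the stopping region is $\{x\geq b(T)\}$, and
\begin{equation}\label{eq:tau}
\tau^*=\inf\{s\geq0:X_s\geq b(T-s)\}\wedge T
\end{equation}
is optimal. The function $b$ is non-decreasing and $b(0+)=r$. If $r>0$ then $b(T)=r+(\beta+o(1))\sqrt T$ as $T\to0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:g}, $g(rx/T)/x^2-1/T$ is non-increasing in $x$ and negative for $x>r$. So if $r<x<y$ and
$H(T,y)\geq0$, then $\eta(y)>0$, and \eqref{eq:P} gives $H(T,x)>0$. This proves \eqref{eq:SC}.

Let $(T,x)\in\D$ and $y>x$. By Proposition~\ref{prop:mono}, $(0,T]\times\{x\}\subset\D$. Hence $H<0$ on
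$(0,T]\times(x,\infty)$, and the bridge started from $y$ stays in this set before $\tau^*$. By \eqref{eq:dynkin},
$V(T,y)\leq\phi(y)$. Together with Lemma~\ref{lem:finite} and Proposition~\ref{prop:mono}, this shows that $\D$ has
threshold form, with $b$ finite and non-decreasing and $b(0+)=r$.

Since $\D$ is closed, $b$ is left-continuous. For right-continuity let $x>b(T)$. If $\varepsilon$ is small then $H<0$
and $V=\phi$ on $[T-\varepsilon^2,T]\times[x-\varepsilon,x+\varepsilon]$. By continuity of $V$, $H$ and $\mu$,
Lemma~\ref{lem:test}(i) applies to this rectangle after a small shift in $T$. Thus $(T+\delta,x)\in\D$ for small
$\delta>0$, and $b(T+)\leq x$. So $b$ is continuous, and the remaining claims follow from
Proposition~\ref{prop:verify} and Lemma~\ref{lem:shepp}.
\end{proof}

\section{Optimal stopping of a Bessel bridge with a power payoff}\label{sec:power}
In this section $\phi(x)=x^n$ with $n>0$. Then $\eta=\alpha+n-2$, condition \eqref{eq:P} holds, and $H=x^nJ$, where
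\begin{equation}\label{eq:J}
J(T,x)=n\left[\frac{\alpha+n-2}{2x^2}+\frac{g(rx/T)}{x^2}-\frac1T\right].
\end{equation}
If we display the dependence on the endpoint, Brownian scaling gives
\begin{equation}\label{eq:scaling}
V(T,x;r)=T^{n/2}\,V\big(1,x/\sqrt T;r/\sqrt T\big).
\end{equation}
We begin by comparing with the solution \eqref{eq:HL} of Hobson and Liu.

\begin{prop}\label{prop:bounds}
For all $\alpha,n>0$ and $r\geq0$,
\[
\Big\{x\geq r+\sqrt{Z_{\alpha^*,n\vee1}T}\Big\}\subset\D\subset\Big\{x>r,\ x\geq\sqrt{Z_{\alpha,n}T}\Big\}.
\]
\end{prop}

\begin{proof}
The second inclusion follows from \eqref{eq:HL}, since $V$ is non-decreasing in $r$. For the first, let $m=n\vee1$.
For $a\geq0$ the function $u\mapsto(a+u^{1/m})^n$ is increasing and concave. So for a non-negative process $Y$,
\begin{equation}\label{eq:jensen}
X\leq a+Y\quad\text{implies}\quad\E[X_\tau^n]\leq\big(a+\E[Y_\tau^m]^{1/m}\big)^n .
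\end{equation}
Take $a=r$ and $Y$ as in Lemma~\ref{lem:basic}(i). If $x-r\geq\sqrt{Z_{\alpha^*,m}T}$, then \eqref{eq:HL} gives
$\E[Y_\tau^m]\leq(x-r)^m$ for every $\tau$. Hence $V(T,x)\leq x^n$.
\end{proof}

When $r>0$ and $\alpha<3$, Proposition~\ref{prop:mono} no longer supplies monotonicity in time. We replace it by
monotonicity in space. By Lemma~\ref{lem:g}(i),
\begin{equation}\label{eq:Jx}
J_x<0\qquad\text{if $r>0$ and $\alpha+n\geq2$.}
\end{equation}
Let $w=\log(V/x^n)\geq0$. Outside $\D$, equation \eqref{eq:pde} becomes
\begin{equation}\label{eq:w}
w_T=\tfrac12w_{xx}+\tfrac12w_x^2+\left(\mu+\frac nx\right)w_x+J .
\end{equation}
The next proof uses the device of doubling the space variable, which is familiar from the theory of viscosity
solutions.

\begin{lemma}\label{lem:ratio}
If $r>0$ and $\alpha+n\geq2$, then $V(T,x)/x^n$ is non-increasing in $x\in(0,\infty)$.
\end{lemma}

\begin{proof}
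Fix $T_0$ and suppose, for a contradiction, that
\[
L=\sup\{w(T,y)-w(T,x):0\leq T\leq T_0,\ 0<x\leq y\}>0 .
\]
Consider a maximising sequence. By \eqref{eq:crude}, $w(T,y)\to0$ as $y\to\infty$, uniformly in $T\leq T_0$. Hence $y$
stays bounded. Next,
\[
w(T,y)-w(T,x)=\log\frac{V(T,y)}{V(T,x)}-n\log\frac yx ,
\]
where $V$ is continuous and $V\geq r^n>0$. If $x\to0$ and $y\to0$ along a subsequence, this has upper limit at most
$0$. If $x\to0$ and $y$ has a positive limit, it tends to $-\infty$. So $x$ stays away from $0$, and the supremum is
attained at some $(T,x,y)$ with $0<x<y$. We have $T>0$ because $w(0,\cdot)$ is non-increasing.

Since $w(T,y)\geq L>0$, the point $(T,y)$ is outside $\D$. The function $w(T,\cdot)$ has a local maximum at $y$, so
\eqref{eq:w} gives $w_T(T,y)\leq J(T,y)$.

Now put $\Psi(S,u)=u^n\exp(w(S,y)-L)$. This is smooth near $(T,x)$. By the definition of $L$ we have
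$\Psi(S,u)\leq V(S,u)$ for $S\leq T$ and $u\leq y$, with equality at $(T,x)$. The supermartingale property gives
$\E_{T,x}[\Psi(T-\sigma,X_\sigma)]\leq\Psi(T,x)$ whenever $\sigma$ is the exit time from a small neighbourhood of
$(T,x)$. So the drift of $\Psi(T-s,X_s)$ at $s=0$ is not positive. This drift is $\Psi(T,x)\,(J(T,x)-w_T(T,y))$.
Therefore $J(T,x)\leq w_T(T,y)\leq J(T,y)$, which contradicts \eqref{eq:Jx}.
\end{proof}

\begin{theorem}\label{thm:power}
Let $\phi(x)=x^n$, where $\alpha,n>0$ and $\alpha+n\geq2$, and let $r\geq0$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:IE} has exactly one admissible solution $b$. We have $V=V_b$ and
$\D=\{x\geq b(T)\}$, and the stopping time \eqref{eq:tau} is optimal.
\item[(ii)] There is a continuous function $\kappa$ on $[0,\infty)$, depending only on $\alpha$ and $n$, such that
\[
b(T)=r+\sqrt T\,\kappa\big(r/\sqrt T\big),\qquad\kappa(0)=\sqrt{Z_{\alpha,n}},\qquad
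\lim_{\rho\to\infty}\kappa(\rho)=\beta .
\]
The function $\rho+\kappa(\rho)$ is non-decreasing.
\item[(iii)] If $\alpha\geq3$ and $n\geq1$, then $\kappa$ is non-increasing and $1$-Lipschitz. Consequently
\[
r+\beta\sqrt T\leq b(T)\leq r+\sqrt{Z_{\alpha,n}T},\qquad T>0,
\]
and for each $r>0$ neither constant can be improved.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case $r=0$ is contained in Theorem~\ref{thm:general}, so let $r>0$. Property \eqref{eq:SC} follows from
\eqref{eq:Jx}. By Lemmas~\ref{lem:ratio} and~\ref{lem:finite}, $\D$ has threshold form with a finite boundary $b$. In
view of Proposition~\ref{prop:verify}, it remains to show that $b$ is continuous. We argue by contradiction, in the
spirit of De Angelis~\cite{DA}.

Write $\rho+\kappa(\rho)$ for the threshold at $T=1$ when the endpoint is $\rho\geq0$. It is non-decreasing in $\rho$
by Lemma~\ref{lem:basic}(ii), and \eqref{eq:scaling} gives $b(T)=r+\sqrt T\kappa(r/\sqrt T)$. Thus $b(T)/\sqrt T$ is
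non-increasing. As $\D$ is closed, it follows that $b(T+)=b(T)\leq b(T-)$.

Suppose that $b(T)<b(T-)$, and take an open interval $U$ whose closure lies in $(b(T),b(T-))$. For small $\delta$,
$V$ is a bounded solution of \eqref{eq:pde} on $(T-\delta,T)\times U$. Interior parabolic estimates
\cite[Chapter 3]{Fr} depend only on the distance to the parabolic boundary, which does not include $\{T\}\times U$.
Hence $V$ and $w$ are smooth on $(T-\delta,T]\times U$. On $\{T\}\times U$ we have $w=0$. So there $w_x=0$, and
\eqref{eq:w} gives $w_T=J$ and $w_{xT}=J_x<0$. Thus for $x\in U$ we have $w_x(S,x)>0$ when $S$ is slightly smaller
than $T$. This contradicts Lemma~\ref{lem:ratio}.

(ii) Continuity of $\kappa$ on $(0,\infty)$ follows from that of $b$. The value of $\kappa(0)$ is given by
\eqref{eq:HL}, and the limit at infinity by Lemma~\ref{lem:shepp}. For continuity at zero, note first that
$\kappa(\rho)\geq\kappa(0)-\rho$. Conversely let $x>\kappa(0)$. When $r=0$ we have $V=\phi$ and $H<0$ on a small
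rectangle $[1-\varepsilon^2,1]\times[x-\varepsilon,x+\varepsilon]$. Since $V$, $H$ and $\mu$ are jointly continuous in
$(T,x,r)$, Lemma~\ref{lem:test}(i) applies on this rectangle for all small $r$. Hence $\rho+\kappa(\rho)\leq x$ for
small $\rho$.

(iii) Let $0\leq\rho'<\rho$ and $y=\kappa(\rho')$. Let $X$ and $X'$ be the bridges of length one from $\rho+y$ to
$\rho$ and from $\rho'+y$ to $\rho'$. By \eqref{eq:coupling}, $X\leq\rho-\rho'+X'$. Immediate stopping is optimal for
$X'$, so \eqref{eq:jensen} with $m=n$ gives $\E[X_\tau^n]\leq(\rho+y)^n$ for every $\tau$. Hence
$\kappa(\rho)\leq\kappa(\rho')$. As $\rho+\kappa(\rho)$ is non-decreasing, $\kappa$ is $1$-Lipschitz. The bounds and
their sharpness now follow from (ii).
\end{proof}

\begin{remark}
Take $\alpha=3$ and $n=1$, the case of a Brownian bridge conditioned to stay positive and the linear payoff. For
$r>0$ the function in \eqref{eq:cand} is $H(T,x)=(r\coth(rx/T)-x)/T$. As the remaining time falls from $\infty$ to
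$0$, the ratio $(b(T)-r)/\sqrt T$ moves monotonically from the excursion constant $1.5033\ldots$ of \cite{HL} to
Shepp's constant $0.8399\ldots$.
\end{remark}

No restriction on $\alpha+n$ is needed when $r=0$. We finish by showing that one is needed when $r>0$. The reason is
that, in small dimension, the pull towards a small positive endpoint is weak near the origin but can be strong at
intermediate levels. The estimate near the origin is the following proposition, which is proved in the appendix.

\begin{prop}\label{prop:low}
Let $0<n<2$. There is an $x_1\in(0,\frac12)$ such that, for all sufficiently small $\alpha$ and for
$r=4\sqrt\alpha$, we have $(1,x_1)\in\D$.
\end{prop}

\begin{theorem}\label{thm:fail}
Let $\phi(x)=x^n$ with $0<n<2$. There is an $\alpha_0(n)>0$ such that, for all $\alpha<\alpha_0(n)$ and $r>0$, the set
$\{x:(T,x)\in\D\}$ is not an interval when $T=r^2/(16\alpha)$.

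Consequently, for $n>0$, the stopping region for the payoff $x^n$ has threshold form for all $\alpha>0$ and $r\geq0$
if and only if $n\geq2$.
\end{theorem}

\begin{proof}
By \eqref{eq:scaling} we may take $T=1$ and $r=4\sqrt\alpha$. At $z=2\sqrt\alpha$ the power series gives
$\Lambda(z)=3+O(\alpha)$ and $z\Lambda'(z)=4+O(\alpha)$. By \eqref{eq:J}, $H(1,\frac12)$ has the sign of
\[
\frac{\alpha+n-2}2+g(2\sqrt\alpha)-\frac14=\frac n2+\frac1{12}+O(\alpha).
\]
So $(1,\frac12)\notin\D$ for small $\alpha$. On the other hand $(1,x_1)\in\D$ by Proposition~\ref{prop:low}, and
$(1,x)\in\D$ for large $x$ by Proposition~\ref{prop:bounds}. This proves the first claim. The second follows from the
first and Theorem~\ref{thm:power}.
\end{proof}

\appendix
\section{Proofs of Key Results}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
(i) Let $j_k$ be the positive zeros of the Bessel function of the first kind of order $\alpha/2-1$. Then
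$\Lambda(z)=\prod_k(1+z^2/j_k^2)$ by \cite[Section 15.41]{Wat}. Hence $g(z)=\sum_k2z^2/(z^2+j_k^2)$, and the
coefficient of $z^2$ gives $\sum_k2/j_k^2=1/\alpha$. The claims follow term by term.

(ii) The large argument expansion \cite[Section 7.23]{Wat} gives $\theta(z)\to0$ as $z\to\infty$, so $\theta$ is
bounded. From $\Lambda''+(\alpha-1)\Lambda'/z=\Lambda$ we obtain
\[
zg'=z^2-(\alpha-2)g-g^2 .
\]
We use the following consequence of the variation of constants formula. If $u'=f+au$ on $(0,\infty)$, where $a$ and
$f\geq0$ are continuous, and if $u>0$ near $0$, then $u>0$ everywhere. For $\alpha\geq1$ this applies to $u=z-g$, which
satisfies $zu'=(\alpha-1)z-(z+g+\alpha-2)u$. For $\alpha<1$ it applies to $u=z+2-\alpha-g$, which satisfies
$zu'=(3-\alpha)z-(z+g)u$. In both cases $u=(\alpha^*-1)/2-\theta$.

(iii) We have $\theta(0)=(\alpha-1)/2$, $\theta'(0)=-1$ and
\[
z\theta'=\tfrac14(\alpha-1)(\alpha-3)-(2z-1+\theta)\theta,\qquad z\theta''=-2\theta-2(z+\theta)\theta' .
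\]
If $\alpha\geq3$, the principle above applies first to $\theta$ and then to $-\theta'$. Now let $\alpha<3$ and suppose
that $\theta'\leq0$ everywhere. Since $\theta(\infty)=0$ and $\theta'(0)<0$, we get $\theta\geq0$ and $\theta(0)>0$,
so $\alpha>1$. Then $z\theta'\leq\frac14(\alpha-1)(\alpha-3)<0$ for $z\geq\frac12$. This is impossible because $\theta$
is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) If $\alpha^*>1$ then $dY_s=\big(\frac{\alpha^*-1}{2Y_s}-\frac{Y_s}{T-s}\big)ds+dW_s$. If $\alpha^*=1$, the first
drift term is replaced by an increasing local time term. Put $\Delta=X-r-Y$, so that $\Delta_0\leq0$. While $\Delta>0$
we have $X>Y\geq0$. Then \eqref{eq:mu} and Lemma~\ref{lem:g}(ii) give $d\Delta_s\leq-\Delta_s(T-s)^{-1}ds\leq0$. Hence
$\Delta\leq0$ throughout.

By the comparison theorem, $Y$ lies below a Bessel process of dimension $\lceil\alpha^*\rceil$ started from $(x-r)^+$.
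That process has the law of the modulus of a Brownian motion, and the triangle inequality gives the bound on
$\max_sX_s$.

(ii) Monotonicity follows from the comparison theorem, since $g$ is increasing. Continuity at $T=0$ follows from
\eqref{eq:crude}. For $T>0$ the process $X_{Ts}/\sqrt T$ is a bridge of length one from $x/\sqrt T$ to $r/\sqrt T$.
Part (i) and the Gaussian tail of $\xi$ give uniform integrability in \eqref{eq:vee}. It therefore suffices to prove
the following for bridges of length one: as $(x',r')\to(x,r)$, we have $X'\vee r'\to X\vee r$ uniformly on $[0,1]$, in
probability.

Fix $\delta>0$. By Lemma~\ref{lem:g}(i), on $[0,1-\delta]$ the drifts of $Q$ and $Q'$ differ by at most
$C(|Q-Q'|+|r^2-r'^2|Q)$, where $C$ depends on $\delta$. The local time of $Q-Q'$ at zero vanishes
\cite[Chapter IX, Section 3]{RY}. So Tanaka's formula and Gronwall's lemma give
$\sup_{s\leq1-\delta}\E|Q_s-Q'_s|\to0$. Since $(\sqrt Q-\sqrt{Q'})^2\leq|Q-Q'|$, Doob's inequality then gives uniform
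convergence on $[0,1-\delta]$ in probability.

By (i) and the Markov property, the maximum of $(X'-r')^+$ on $[1-\delta,1]$ is stochastically smaller than
$(X'_{1-\delta}-r')^++\sqrt\delta\,\xi$, with $\xi$ independent of $X'$. The same holds for $X$. Since
$X_{1-\delta}\to r$ as $\delta\to0$, the claim follows.
\end{proof}

\begin{proof}[Proof that (b) implies (a) in Proposition~\ref{prop:mono}]
Let $r>0$ and $\alpha<3$. Choose $z>0$ with $\theta'(z)>0$, then $x_0\in(r,r+r\theta'(z))$, and put $T_0=rx_0/z$. By
\eqref{eq:mu},
\[
\mu_T(T_0,x_0)=\frac{x_0-r-r\theta'(z)}{T_0^2}<0 .
\]
So there is a $T_1>T_0$ with $\mu_1<\mu_0$, where $\mu_i=\mu(T_i,x_0)$. We construct a payoff for which
$(T_1,x_0)\in\D$ and $(T_0,x_0)\notin\D$.

Fix $r<a<a'<a''<x_0$ and let $N_0=2\sup|\theta|/a$, so that $2\mu\leq N_0$ on $\{x\geq a\}$. For $N\geq N_0$ consider
$\phi_0(x)=-e^{-Nx}$ and $k(x)=-e^{-N_0x}$. For $x\in[a'',x_0+1]$ and $T\leq T_1$, the left side of \eqref{eq:tangent}
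is at least $-(1+CN)e^{-Na''}$, where $C$ does not depend on $N$. The right side is at most
$-e^{-Na'}\mathbb P(a+\sqrt{T_1}\xi\leq a')$, and this probability is positive. By Lemma~\ref{lem:test}(ii), we can fix
$N>\mu_0+\mu_1$ so large that the stopping region for $\phi_0$ contains $(0,T_1]\times[a'',x_0+1]$.

Let $B=(N-\mu_0-\mu_1)\phi_0'(x_0)>0$ and
\[
\phi(x)=\phi_0(x)-\tfrac12B\delta^2e^{-(x-x_0)^2/\delta^2}.
\]
Then $|\phi'-\phi_0'|\leq B\delta$ everywhere and $\phi'\geq\phi_0'$ on $[x_0,\infty)$. So $\phi$ is a payoff for small
$\delta$. Also $\phi'(x_0)=\phi_0'(x_0)$, and $\phi''\leq\phi_0''+B$ with equality at $x_0$. Put
$\bar H=\frac12(\phi_0''+B)+\mu\phi_0'$, which does not depend on $\delta$. Then
\[
H(T_i,x_0)=\bar H(T_i,x_0)=\phi_0'(x_0)\left(\mu_i-\frac{\mu_0+\mu_1}2\right),\qquad i=0,1 .
\]
This is positive for $i=0$, so $(T_0,x_0)\notin\D$.

It is negative for $i=1$. Hence there are $c>0$ and a rectangle
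$R=[T_1-\varepsilon^2,T_1]\times[x_0-\varepsilon,x_0+\varepsilon]$ inside the stopping region for $\phi_0$, both
independent of $\delta$, with $\bar H\leq-2c$ on $R$. On $R$ we have $H\leq\bar H+O(\delta)$ and
$V-\phi\leq\frac12B\delta^2$. For small $\delta$, Lemma~\ref{lem:test}(i) gives $(T_1,x_0)\in\D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
By \eqref{eq:P}, $\eta^+(y)/y^2$ is non-increasing on $(r,\infty)$. Its limit at infinity is zero, since otherwise
$\phi''/\phi'$ would grow at least linearly and $\phi$ would grow faster than any exponential. Also, for $S\leq T$ and
$y>r$,
\begin{equation}\label{eq:mulower}
-2\mu(S,y)\geq\frac{2(y-r)}T-\frac{2\sup|\theta|}y .
\end{equation}

Fix $T$. If $a$ is large then $\phi''(y)/\phi'(y)\leq y/T\leq-2\mu(S,y)$ for $y\geq a$ and $S\leq T$. Take
$k(y)=\int_a^ye^{u^2/2T}du$ and put $m=\E[\phi(a+\sqrt T\xi)]$, so that $m<\sup\phi$. If \eqref{eq:tangent} failed for
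every $x>a$, then $(\phi-m)/k$ would be increasing on $(a,\infty)$. It is positive for large $x$, so $\phi$ would grow
at least as fast as a multiple of $k$. This is impossible, and Lemma~\ref{lem:test}(ii) gives the first claim.

Now fix $r<a<x$. For all large $N$ we have $\phi''(y)/\phi'(y)\leq Ny$ on $[a,\infty)$. Take $k'(y)=e^{Ny^2/2}$. As
$N\to\infty$ the left side of \eqref{eq:tangent} tends to $\phi(x)$, so we can fix $N$ such that it exceeds $\phi(a)$.
For small $T$, inequality \eqref{eq:tangent} then holds, and \eqref{eq:mulower} gives $Ny\leq-2\mu(S,y)$ for $y\geq a$
and $S\leq T$. Hence $(T,x)\in\D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shepp}]
Let $(S,y)$ range over a compact subset of $(0,\infty)^2$. Let $X$ be the bridge of length $\varepsilon^2S$ from
$r+\varepsilon y$ to $r$, and put $Y_s=(X_{\varepsilon^2s}-r)/\varepsilon$. Let $B$ be the Brownian bridge of length $S$
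from $y$ to $0$, driven by the same Brownian motion as $Y$.

By \eqref{eq:mu}, until $Y$ hits $-r/(2\varepsilon)$ its drift is $-Y_s/(S-s)+O(\varepsilon)$. Up to that time,
therefore, $|Y-B|=O(\varepsilon)$. It follows that $\max_s|Y_s-B_s|\to0$ in probability as $\varepsilon\to0$, uniformly
in $(S,y)$. The functions
\[
f_\varepsilon(u)=\frac{\phi(r+\varepsilon u)-\phi(r)}{\varepsilon\phi'(r)},\qquad u\geq0,
\]
converge to $u$ locally uniformly, and $0\leq f_\varepsilon(u)\leq Cue^{Ku}$ for $\varepsilon\leq1$. By
Lemma~\ref{lem:basic}(i), $\max_sY_s$ is stochastically smaller than $y+\sqrt S\xi$. So \eqref{eq:vee} gives, locally
uniformly in $(S,y)$,
\begin{equation}\label{eq:blowup}
(V-\phi)(\varepsilon^2S,r+\varepsilon y)=\varepsilon\phi'(r)\big(v(S,y)-y+o(1)\big),
\end{equation}
where $v(S,y)=\sup_\tau\E[B_\tau^+]=\sup_\tau\E[B_\tau]$. By Shepp's theorem \cite{Shepp,EW}, $v(S,y)=y$ if and only if
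$y\geq\beta\sqrt S$.

If $0<y<\beta$, then \eqref{eq:blowup} gives $b(\varepsilon^2)>r+\varepsilon y$ for small $\varepsilon$. If $y>\beta$,
fix $\delta\in(0,1)$ with $y-\delta>\beta$, and consider the rectangle
\[
[\varepsilon^2(1-\delta^2),\varepsilon^2]\times[r+\varepsilon(y-\delta),r+\varepsilon(y+\delta)].
\]
On it $V-\phi=o(\varepsilon)$ by \eqref{eq:blowup}. By \eqref{eq:mu} and \eqref{eq:H}, for small $\varepsilon$ we also
have $|\mu|\leq C/\varepsilon$ and $H\leq-c_0/\varepsilon$ there, with $c_0>0$. Lemma~\ref{lem:test}(i), with
$\varepsilon\delta$ in place of $\varepsilon$, gives $b(\varepsilon^2)\leq r+\varepsilon y$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $\alpha\leq1/16$ and $r=4\sqrt\alpha$. Then $\lceil\alpha^*\rceil=4$, so the law of $\xi$ does not depend on
$\alpha$. In this proof $C$ denotes constants which depend only on $n$.

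By Lemma~\ref{lem:g}(i), $g(rx/S)\leq16x^2/S^2$. Hence the drift in \eqref{eq:Q} is at most $\alpha+32Q_s/(T-s)^2$, and
$Q_s\exp(\frac{32}T-\frac{32}{T-s})-\alpha s$ is a supermartingale. For $0<S<T\leq1$ and stopping times $\tau\leq T-S$
we obtain
\begin{equation}\label{eq:moment}
\E_{T,x}[Q_\tau]\leq e^{32/S-32/T}(x^2+\alpha).
\end{equation}
Split any stopping rule at time $T-S$ and apply Jensen's inequality to the first part. This gives
\begin{equation}\label{eq:split}
V(T,x)\leq\big(e^{32/S-32/T}(x^2+\alpha)\big)^{n/2}+\E_{T,x}[V(S,X_{T-S})].
\end{equation}
We use \eqref{eq:split} twice.

\medskip\noindent{\bf Step 1: the value is small near the origin.}
By \eqref{eq:crude}, $V(S,y)\leq C(y^2+\alpha+S)^{n/2}$. Substituting this in \eqref{eq:split} and using
\eqref{eq:moment}, we find for every $S\in(0,T)$ that
\[
V(T,x)\leq C\big(e^{32/S}(x^2+\alpha)+S\big)^{n/2}.
\]
Let $\gamma>0$. Choosing $S$ small first, we see that there is an $x_\gamma>0$ such that $V\leq\gamma$ on
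$[\frac14,1]\times[0,x_\gamma]$ for all small $\alpha$. We also have $V(T,x)\leq C(1+x^2)$ for $T\leq1$. Choose
$\lambda\geq1024$ with $e^{-\lambda x_\gamma^2}\leq\frac12$. Then for all small $\alpha$,
\begin{equation}\label{eq:step1}
V(T,x)\leq\gamma+C\big(1-e^{-\lambda x^2}\big)+Cx^2,\qquad\tfrac14\leq T\leq1,\quad x\geq0 .
\end{equation}

\medskip\noindent{\bf Step 2: the bridge quickly falls close to the origin.}
Let $\frac12\leq T\leq1$ and $0<\delta\leq1/1024$. On $[0,\delta]$ the drift of $Q$ is at most $\alpha+512Q$. Put
$l(s)=(\delta-s+1/\lambda)^{-1}$, so that $l'=l^2$, $512\leq l\leq\lambda$ and $l(\delta)=\lambda$. The drift of
$1-e^{-l(s)Q_s}$ is at most
\[
e^{-lQ}\big(l^2Q+l(\alpha+512Q)-2l^2Q\big)\leq\alpha\lambda .
\]
Therefore $\E_{T,x}[1-e^{-\lambda Q_\delta}]\leq x^2/\delta+\alpha\lambda$. Now take $S=T-\delta$ in \eqref{eq:split},
and use \eqref{eq:moment} and \eqref{eq:step1}. This gives
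\begin{equation}\label{eq:step2}
V(T,x)\leq\big(e^{512\delta}(x^2+\alpha)\big)^{n/2}+\gamma+C\left(\frac{x^2}\delta+\alpha\lambda\right).
\end{equation}

\medskip\noindent{\bf Step 3: stopping is optimal.}
Let $\varepsilon$ be small and $R=[1-\varepsilon^2,1]\times[\varepsilon,3\varepsilon]$. Take
$\delta=\varepsilon^{1-n/2}$ and $\gamma=\varepsilon^2$, which fixes $\lambda$. By \eqref{eq:step2}, for all $\alpha$
below a bound depending on $\varepsilon$ and $n$,
\[
V-\phi\leq C\varepsilon^{1+n/2}\qquad\text{on }R .
\]
On $R$ both $g(rx/T)$ and $x^2/T$ are at most $C\varepsilon^2$. So if $\varepsilon$ and $\alpha$ are small, then
\eqref{eq:mu} and \eqref{eq:J} give
\[
|\mu|\leq\frac1\varepsilon,\qquad H\leq-\frac{n(2-n)}4(3\varepsilon)^{n-2}\qquad\text{on }R .
\]
Lemma~\ref{lem:test}(i) therefore applies provided that
$C\varepsilon^{1+n/2}\leq\frac1{16}n(2-n)3^{n-2}\varepsilon^n$. Since $n<2$, this holds for small $\varepsilon$. Fix
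such an $\varepsilon<\frac14$ and put $x_1=2\varepsilon$. Then $(1,x_1)\in\D$ for all sufficiently small $\alpha$.
\end{proof}

\end{document}
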